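\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\textbf{Monotone Beliefs and Criterion D1}\\
\textbf{under a Resource Constraint}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With one signal, an equilibrium belief satisfies Criterion D1 if and only if
it is monotone. Han and Sam (2024) leave open when this equivalence holds with
several signals. We study two signals, a resource constraint, and smooth costs
with single crossing in each signal. An order on signal portfolios
characterizes D1, for all type distributions and productivities, exactly when
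the portfolios are ranked by the type sensitivity of their cost in the same way
at every type. When the type enters each signal's cost multiplicatively, we
prove a dichotomy: either comparing beliefs two at a time characterizes D1, or
no test that compares a bounded number of beliefs does. In the second case
there is a single economy in which every test of $k$ beliefs that accepts all
D1 equilibria also accepts a continuum of non-D1 outcomes. These lose surplus
of order $1/k$, and this rate is tight. With quadratic costs, an arbitrarily
small effect of the type on the non-cognitive cost can produce the second case.
With separate caps on the two signals, it does not occur.
\end{abstract}

\section{Introduction}

An employer who sees an unexpected r\'esum\'e has to guess who sent it.
Criterion D1 tells him to pick the type that would have sent it for the lowest
wage. Applying the criterion seems to require the equilibrium utility of every
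type. With one signal and single crossing it does not. Han, Sam and Shin (2024)
show that an equilibrium belief satisfies D1 if and only if it is
\emph{stronger monotone}: no type considered possible after a lower signal
exceeds a type considered possible after a higher one. One can therefore verify
D1 by looking at beliefs alone, two at a time.

Han and Sam (2024) study a sender who divides limited resources between a
cognitive and a non-cognitive signal. Only the cost of the first depends on her
type. They obtain a unique monotone equilibrium by combining D1 with a further
restriction on beliefs, and in their footnote 2 they leave open when D1 and
monotonicity of the belief are equivalent with multidimensional signals. We
answer this question for two signals. We then ask how far the equivalence can
be extended if monotonicity is replaced by any condition of a similar kind.

A \emph{test of size $k$} is a list of forbidden configurations, each made of
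$k$ statements of the form ``type $t$ is considered possible after portfolio
$m$.'' The list may be tailored to the cost function in any way. Like
monotonicity, it does not depend on the distribution of types or on their
productivity. A test is \emph{exact} if it accepts precisely the D1 equilibria.
Stronger monotonicity with respect to an order on portfolios is a test of size
two. We allow the costs of both signals to depend on the type, and we assume
that costs are smooth and satisfy single crossing in each signal.

Our first result is that some order gives an exact test if and only if the
portfolios are ranked by the type sensitivity of their cost in the same way at
every type (Theorem \ref{thm:order}). The model of Han and Sam has this
property.

Our second result concerns costs in which the type multiplies a function of
each signal. Even when no order works, a test of size two remains exact,
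provided that type sensitivity has no \emph{valley} along the budget line
(Theorem \ref{thm:pair}). A valley is a mixed portfolio whose cost is less
sensitive to the type than that of a portfolio on either side of it. If the
resource constraint is replaced by a separate cap on each signal, this proviso
is not needed.

Our main result is a lower bound. If there is a valley and a nondegeneracy
condition holds, then no test of any size is exact (Theorem \ref{thm:lower}).
The failure concerns outcomes as well as beliefs. In one fixed economy and for
every $k$, there is a continuum of separating equilibria that pass every test
of size $k$ that accepts all D1 equilibria. Yet no D1 belief supports their
strategies, and they lose surplus of order $1/k$. A test based on cycles of
length $k$ attains this rate.

Together these results classify all multiplicative costs (Corollary
\ref{cor:class}). For an illustration, let the cost be
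\begin{equation}\label{eq:example}
C(m,t)=\frac{m_1^2}{t}+\Big(1+\frac{\epsilon}{t^2}\Big)m_2^2 .
\end{equation}
At $\epsilon=0$ the non-cognitive cost is independent of the type, as in Han
and Sam, and D1 is equivalent to stronger monotonicity in $m_1$. For every
$\epsilon>0$, no test of any size is exact under the resource constraint,
although a test of size two is exact under separate caps.

\subsection*{Related Work}

Criterion D1 comes from Banks and Sobel (1987) and Cho and Kreps (1987). That
it forces monotone beliefs under single crossing is a key step in Cho and Sobel
(1990). Ramey (1996) uses the same direction of the implication with many
signals, to select the efficient separating outcome studied by Engers (1987).
The equivalence of Han, Sam and Shin (2024) is for one signal, in a matching
market. Chen, Ishida and Suen (2022) describe D1 equilibria with one signal
when single crossing fails. In our model it holds for each signal but may fail
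along the budget line.

Our methods are related to the theory of implementation. The characterization
of D1 by cycles of all lengths in Proposition \ref{prop:cycle}(a) is a version
of the argument of Rochet (1987), and we claim no novelty for it. Saks and Yu
(2005) show that cycles of length two suffice for a map with a convex domain
and a finite range. Archer and Kleinberg (2014) approach that theorem through
integrals around loops, and Kushnir and Lokutsievskiy (2021) extend it to
certain nonconvex domains. A separating belief has an infinite range, so the
theorem of Saks and Yu does not apply to it. We follow the approach through
loops and show that their integrals vanish when the range lies on a curve. For
this we treat the derivative of a monotone map as a measure, as in Alberti and
Ambrosio (1999).

On the negative side, Asplund (1970) gives maps that satisfy the cycle
inequalities up to a given length and no further. Ashlagi, Braverman, Hassidim
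and Monderer (2010) show that cycles of length two do not suffice on domains of
dimension at least two whose closure is not convex. In those examples the map
can be chosen freely. Ours has to be the belief in a signaling equilibrium with
a given cost function. Our bound also covers all tests, not only cycle
inequalities, and it gives the rate of the loss in surplus.

\section{The Model}

A sender has a type in $T=[\underline t,\overline t]$, where
$0<\underline t<\overline t$. She chooses a portfolio of a cognitive signal
$m_1$ and a non-cognitive signal $m_2$ from
\[
\mathcal C=\{m\in\mathbb R^2_+ : m_1+m_2\le M\}.
\]
The portfolios with $m_1+m_2=M$ form the \emph{budget line}, and the others are
\emph{slack}. If she is paid $w$, her utility is $w-C(m,t)$. Subscripts on $C$
denote partial derivatives. We call
\[
\beta_t(m)=-C_t(m,t)
\]
the \emph{sensitivity} of $m$ at type $t$. The following assumptions hold
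throughout.

\begin{description}
\item[Assumption 1] $C$ is twice continuously differentiable on
$[0,M]^2\times T$.
\item[Assumption 2] For each $t$, $\beta_t$ is strictly increasing in $m_1$ and
non-decreasing in $m_2$.
\end{description}

Assumption 2 is single crossing in each signal. Han and Sam take
$C=c(m_1,t)+h(m_2)$.

Given $C$, an \emph{economy} consists of two objects. The first is an atomless
type distribution $G$ whose support is an interval $T_G\subset T$. The second
is a continuous function $F(m,t)$, strictly increasing in $t$, which is the
sender's value to the competing receivers. We use the equilibrium notion of
Ramey (1996) and Han and Sam (2024).

\begin{definition}
An equilibrium is a measurable strategy $\hat m:T_G\to\mathcal C$ and a belief
$\hat\mu:\mathcal C\to\Delta(T_G)$ with the following properties.
\begin{enumerate}
\item $\hat m(t)$ maximizes $\hat w(m)-C(m,t)$ over $\mathcal C$, where
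$\hat w(m)=\mathbb E_{\hat\mu(m)}F(m,\cdot)$.
\item If $\hat m^{-1}(m)$ has positive measure, $\hat\mu(m)$ follows Bayes'
rule. If it is nonempty and has measure zero, its closure is the support of
$\hat\mu(m)$.
\end{enumerate}
The equilibrium is separating if $\hat m$ is one-to-one.
\end{definition}

Let $U(t)$ be the equilibrium utility of type $t$. It is a Lipschitz function.
Receivers break even, so the surplus is $\int U\,dG$. Define
\[
R(m,t)=U(t)+C(m,t),\qquad W(m)=\min_{t\in T_G}R(m,t),\qquad
A(m)=\argmin_{t\in T_G}R(m,t).
\]
Thus $R(m,t)$ is the wage at which type $t$ is just willing to choose $m$.
Optimality means that $\hat w\le W$ and
$\hat w(\hat m(t))=R(\hat m(t),t)$ for every $t$.

Criterion D1 rules out a type at an off-path portfolio if another type strictly
gains at every real wage at which the first weakly gains. It therefore rules
out exactly the types outside $A(m)$. On the path, $\supp\hat\mu(m)\subset A(m)$
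holds in any equilibrium. This leads to the following formulation.

\begin{definition}[Criterion D1]
The graph of the belief is $\Gamma=\{(m,t):t\in\supp\hat\mu(m)\}$. The
equilibrium satisfies D1 if $t\in A(m)$ for all $(m,t)\in\Gamma$.
\end{definition}

\begin{definition}
A test of size $k$ is a set $\mathcal B\subset(\mathcal C\times T)^k$. An
equilibrium passes it if $\Gamma^k\cap\mathcal B=\emptyset$. The test is sound
if every D1 equilibrium of every economy passes it. It is exact if, in
addition, no other equilibrium of any economy does.
\end{definition}

The test may depend on $C$ and $M$, but the same test is used in all economies.
Otherwise it could simply record the D1 beliefs of the economy at hand.

We prove Corollary \ref{cor:class} in the text. The other proofs are in the
appendix.

\section{Monotone Beliefs}

We first consider the literal extension of the one-signal equivalence. Let
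$\prec$ be any binary relation on $\mathcal C$. A belief is \emph{stronger
monotone} with respect to $\prec$ if
\[
(m,t),(m',t')\in\Gamma\ \text{ and }\ m\prec m'\quad\Longrightarrow\quad
t\le t'.
\]
We call this an \emph{order test}. We say that the cost has a \emph{common
ranking} if, for all $m,m'\in\mathcal C$, the sign of
$\beta_t(m')-\beta_t(m)$ does not depend on $t$.

\begin{theorem}\label{thm:order}
An exact order test exists if and only if the cost has a common ranking. In
that case one may define $m\prec m'$ by $\beta_t(m)<\beta_t(m')$.
\end{theorem}

When $C=c(m_1,t)+h(m_2)$, the ranking is by $m_1$. An equilibrium belief then
satisfies D1 if and only if it is stronger monotone in the cognitive signal,
whatever the levels of the non-cognitive signal.

Without a common ranking, the comparison of two portfolios has to depend on the
types assigned to them. For $k\ge2$, call a belief \emph{$k$-monotone} if any
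points $(m^1,t^1),\dots,(m^k,t^k)$ of $\Gamma$ satisfy
\begin{equation}\label{eq:cycle}
\sum_{i=1}^k C(m^i,t^i)\le\sum_{i=1}^k C(m^i,t^{i+1}),\qquad t^{k+1}=t^1 .
\end{equation}
This is a test of size $k$. For $k=2$ it says that two suspected types could
not lower their total cost by exchanging portfolios. With one signal and strict
single crossing, that is stronger monotonicity. Put
$L=2\max|C_t|+(\overline t-\underline t)\max|C_{tt}|$.

\begin{proposition}\label{prop:cycle}
Fix an equilibrium of any economy.
\begin{enumerate}
\item[(a)] It satisfies D1 if and only if its belief is $k$-monotone for every
$k$.
\item[(b)] Suppose that its belief is $k$-monotone, and let $V$ be the utility
in any separating equilibrium of the same economy. Then
\[
U(t)\ge V(t)-\frac{L(\overline t-\underline t)}{k-1}
\qquad\text{for all }t\in T_G .
\]
In particular, $U\ge V$ if the equilibrium satisfies D1.
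\end{enumerate}
\end{proposition}

We next show that $k=2$ is often enough. A cost is \emph{multiplicative} if
\[
C(m,t)=C^0(m)+a_1(t)g_1(m_1)+a_2(t)g_2(m_2),
\]
where all functions are twice continuously differentiable, $g_1$ and $g_2$ are
strictly increasing, $a_1'<0$, and $a_2'\le0$.

\begin{definition}
The cost has a valley at $t$ if there are $x<x'<x''$ in $[0,M]$ with
\[
\beta_t(x',M-x')<\min\{\beta_t(x,M-x),\ \beta_t(x'',M-x'')\}.
\]
\end{definition}

\begin{theorem}\label{thm:pair}
Let the cost be multiplicative. If it has no valley at any type, then an
equilibrium satisfies D1 if and only if its belief is $2$-monotone. If
$\mathcal C$ is replaced by $[0,M]^2$, the equivalence holds whether or not
there is a valley.
\end{theorem}

\section{A Lower Bound for Tests of Beliefs}

\subsection{Description of the Example}

Suppose that there is a valley. A sender can then distinguish herself by moving
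along the budget line in either direction. We construct an economy in which low
types separate on one side of the valley. At a threshold type $J$ the strategy
jumps to the other side, and higher types separate there.

There is an equilibrium of this form for each $J$ in an interval that starts at
some type $t_1$. When $J=t_1$, the lowest type $t_0$ is just deterred from
imitating type $J$, and the equilibrium satisfies D1. When $J>t_1$, type $J$
goes farther than is needed to deter her. The market sustains this waste by
attributing slightly less extreme portfolios to $t_0$, although D1 attributes
them to $J$.

To detect the error from beliefs, a test has to recover $U(J)-U(t_0)$. By the
envelope formula, this is an integral over all the types on the first side of
the valley. Knowing the belief at $k$ portfolios leaves an error of order $1/k$
in the integral. We use this room to build a second economy with a D1
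equilibrium that agrees with the first at those $k$ portfolios.

The utility of the low types in our example is what they would obtain by
pooling at a portfolio $m^*$ beyond the budget line. If $m^*$ were feasible,
the beliefs near it would link $t_0$ directly to $J$. The resource constraint
removes those beliefs.

\begin{theorem}\label{thm:lower}
Suppose that the cost has a valley at some $t_0<\overline t$ and that
\begin{equation}\label{eq:nondeg}
m\mapsto\big(C_t(m,t_0),\,C_{tt}(m,t_0)\big)\quad\text{is one-to-one on }
[0,M]^2 .
\end{equation}
Then there are an economy, a separating D1 equilibrium of it with utility
$U^*$, and a constant $\kappa>0$ with the following property. For every
$k\ge2$, the economy has a continuum of separating equilibria with distinct
strategies, each of which satisfies:
\begin{enumerate}
\item[(a)] it passes every sound test of size $k$;
\item[(b)] its strategy is not part of any D1 equilibrium of this economy;
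\item[(c)] $U\le U^*$ and $\int(U^*-U)\,dG\ge\kappa/k$.
\end{enumerate}
In particular, no test of any size is exact.
\end{theorem}

The theorem does not require a multiplicative cost. By Proposition
\ref{prop:cycle}(b), the order $1/k$ in part (c) cannot be increased.

In the economy that we construct, $G$ is uniform on a short interval and
$F=f(m_1,t)+\alpha m_2$, as in Han and Sam. The function $f$ is continuously
differentiable and increasing in both arguments, and $F-C$ is strictly concave
in $m_1$. We take $\alpha$ large, so that every sender exhausts her resources.
We do not impose their assumption that the efficient non-cognitive signal is
below $M$. The economies used to prove (a) differ from this one only by adding
a function of $t$ to $f$. Part (a) therefore holds even for tests that know $G$
and the marginal products of both signals.

\subsection{Characterization for Multiplicative Costs}

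\begin{corollary}\label{cor:class}
Let the cost be multiplicative, and put $\lambda=a_2'/a_1'$.
\begin{enumerate}
\item If $\lambda$ is constant, an order test is exact.
\item If $\lambda$ is not constant and there is no valley, no order test is
exact, but $2$-monotonicity is.
\item If $\lambda$ is not constant and there is a valley, no test of any size
is exact, and the conclusion of Theorem \ref{thm:lower} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\beta_t=-a_1'(t)\,[\,g_1+\lambda(t)g_2\,]$. The image of $\mathcal C$
under $(g_1,g_2)$ has a nonempty interior, so the ranking is common if and only
if $\lambda$ is constant. Parts 1 and 2 follow from Theorems \ref{thm:order}
and \ref{thm:pair}.

For part 3, whether there is a valley at $t$ depends only on $\lambda(t)$, and
the values that produce a valley form an open set. This set meets the range of
$\lambda$, which is a nondegenerate interval. By Sard's theorem there is an
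interior type $t_0$ with a valley and with $\lambda'(t_0)\ne0$. The vectors
$(a_1',a_2')$ and $(a_1'',a_2'')$ are linearly independent at $t_0$, and this
gives (\ref{eq:nondeg}).
\end{proof}

For the cost (\ref{eq:example}) with $\epsilon>0$, we have
$\lambda(t)=2\epsilon/t$. The sensitivity on the budget line is
$x^2/t^2+2\epsilon(M-x)^2/t^3$, which has a strict interior minimum. This is
case 3. The cost $C^0(m)+m_1/t+m_2/t^2$ belongs to case 2.

\section{Conclusion}

With two signals and smooth single-crossing costs, D1 is equivalent to
monotonicity of the belief in some order exactly when portfolios have a common
ranking. For multiplicative costs, pairwise comparisons extend the equivalence
to all costs without a valley. For the remaining multiplicative costs,
comparisons of any fixed number of beliefs fail, and comparing $k$ beliefs can
leave a loss of order $1/k$.

Our classification is complete only for multiplicative costs. For a general
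cost, Theorem \ref{thm:order} settles the existence of an exact order and
Theorem \ref{thm:lower} gives a sufficient condition for the failure of all
tests. We do not know whether some cost outside the multiplicative class admits
an exact test of size three but none of size two.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{Proof of Proposition \ref{prop:cycle}}

In any equilibrium $t\in A(\hat m(t))$ for all $t$, and
$(\hat m(t),t)\in\Gamma$ for $G$-almost all $t$. Taking limits, we can choose
for every $t\in T_G$ a portfolio $\sigma(t)$ with
\begin{equation}\label{eq:sigma}
(\sigma(t),t)\in\overline\Gamma\quad\text{and}\quad t\in A(\sigma(t)).
\end{equation}
Inequality (\ref{eq:cycle}) extends from $\Gamma$ to its closure
$\overline\Gamma$. It is unchanged if $C$ is replaced by $R$. In particular, D1
implies it for every $k$.

Suppose that the belief is $k$-monotone. We claim that
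\begin{equation}\label{eq:approx}
R(m,t)-R(m,s)\le\frac{L|t-s|}{k-1}
\qquad\text{for all }(m,t)\in\Gamma,\ s\in T_G .
\end{equation}
Let $e(r,r')=R(\sigma(r),r')-R(\sigma(r),r)\ge0$. For $r'=r+\Delta$ with
$\Delta>0$, Taylor's theorem gives
\[
e(r,r')+e(r',r)\le\Delta\big[C_t(\sigma(r),r)-C_t(\sigma(r'),r')\big]
+\Delta^2\max|C_{tt}| .
\]
Take equally spaced types $s=r_0,r_1,\dots,r_{k-1}=t$. The bracketed terms
telescope, so $\sum_i e(r_i,r_{i+1})\le L|t-s|/(k-1)$. Apply (\ref{eq:cycle})
to $(m,t),(\sigma(r_0),r_0),\dots,(\sigma(r_{k-2}),r_{k-2})$. It gives
$R(m,t)-R(m,s)\le\sum_i e(r_i,r_{i+1})$, which proves (\ref{eq:approx}).
Letting $k\to\infty$ completes (a).

For (b), put $L_k=L/(k-1)$ and let $t$ be the smallest maximizer of
$V(r)-U(r)-L_kr$ over $r\in T_G$. Let $m$ be the choice of $t$ in the
separating equilibrium, and let $s=\min\supp\hat\mu(m)$. Suppose that $s<t$.
Optimality in the separating equilibrium and (\ref{eq:approx}) give
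\[
V(s)+C(m,s)\ge V(t)+C(m,t),\qquad
U(s)+C(m,s)\le U(t)+C(m,t)+L_k(t-s).
\]
Subtracting shows that $s$ is also a maximizer, a contradiction. Hence
$s\ge t$, so $\hat w(m)\ge F(m,t)$ and $U(t)\ge V(t)$. For every $r$ we obtain
$V(r)-U(r)\le L_k(r-t)$. \qed

\section*{Proof of Theorem \ref{thm:order}}

We use the following lemma to construct equilibria.

\begin{lemma}\label{lem:support}
Let $\hat m(t)=m^0+(t-t_0,0)$ lie in $\mathcal C$ for $t\in[t_0,t_1]$, and let
$U(t)=\int_{t_0}^t\beta_s(\hat m(s))\,ds$. Then $A(\hat m(t))=\{t\}$. Let
$\theta:\mathcal C\to[t_0,t_1]$ be upper semicontinuous with
$\theta(\hat m(t))=t$. Then $\hat m$ and the belief concentrated on $\theta(m)$
form an equilibrium of some economy, with utility $U$.
\end{lemma}

\begin{proof}
The derivative of $R(\hat m(t),\cdot)$ at $s$ is
$\beta_s(\hat m(s))-\beta_s(\hat m(t))$, which has the sign of $s-t$. This
proves the first claim.

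The function equal to $\theta$ on the path and to $t_1$ elsewhere is lower
semicontinuous and is at least $\theta$. Hahn's insertion theorem states that,
on a metric space, a continuous function can be placed between an upper
semicontinuous function and a lower semicontinuous function above it. So there
is a continuous $\chi\ge\theta$ that equals $\theta$ on the path. Take $G$
uniform on $[t_0,t_1]$ and $F(m,t)=W(m)+t-\chi(m)$. Then $\hat w\le W$, with
equality on the path.
\end{proof}

\emph{Sufficiency.} Suppose that the ranking is common, and define $\prec$ as
in the theorem. If $m\prec m'$, then $C(m',\cdot)-C(m,\cdot)$ is strictly
decreasing. So (\ref{eq:cycle}) with $k=2$ shows that D1 beliefs are stronger
monotone.

Conversely, let the belief be stronger monotone. The relation $\prec$ is open,
so the property extends to $\overline\Gamma$. Fix $(m,t)\in\Gamma$. By
(\ref{eq:sigma}), $U'(s)=\beta_s(\sigma(s))$ for almost every $s$. The
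derivative of $R(m,\cdot)$ at $s$ is thus $\beta_s(\sigma(s))-\beta_s(m)$. By
monotonicity it is non-positive for $s<t$ and non-negative for $s>t$. Hence
$t\in A(m)$.

\emph{Necessity.} Suppose that the ranking is not common. Then there are
$s,t,m,m'$ with $\beta_s(m)\le\beta_s(m')$ and $\beta_t(m)>\beta_t(m')$. The
portfolios whose sensitivity at $t$ lies strictly between these last two values
form a nonempty relatively open set. By Assumption 2, $\beta_s$ is not constant
on it. Replacing $m$ or $m'$ by one of its elements, we obtain
\[
\beta_s(m)<\beta_s(m'),\qquad\beta_t(m)>\beta_t(m').
\]
By continuity we may assume that $m'$ is slack and that $s,t<\overline t$.

Let $\prec$ define a sound order test. We claim that $n\prec n'$ implies
$\beta_s(n)\le\beta_s(n')$. Suppose that $\beta_s(n)>\beta_s(n')$, and choose a
slack $m^0$ with $\beta_s(m^0)$ strictly between the two. Apply Lemma
\ref{lem:support} with $t_0=s$, with $t_1$ close to $s$, and with the upper
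semicontinuous function $\theta=\max A$. The result is a D1 equilibrium in
which $R(n,\cdot)$ is strictly decreasing and $R(n',\cdot)$ is strictly
increasing. Its graph contains $(n,t_1)$ and $(n',t_0)$, so $n\prec n'$ is
impossible.

Now apply Lemma \ref{lem:support} with $m^0=m'$, $t_0=t$, and $t_1$ close to
$t$. Let $\theta(n)$ be the type $r$ for which $\beta_s(\hat m(r))$ is closest
to $\beta_s(n)$. This is a continuous non-decreasing function of $\beta_s(n)$,
so the equilibrium passes the test. However, $\theta(m)=t_0$ while
$R(m,\cdot)$ is strictly decreasing. The equilibrium violates D1, and the test
is not exact. \qed

\section*{Proof of Theorem \ref{thm:pair}}

By Proposition \ref{prop:cycle}(a), it suffices to show that a $2$-monotone
belief is $k$-monotone for every $k$. Adding a function of $t$ to the cost
changes nothing, so assume that $g_1(0)=g_2(0)=0$. Identify $m$ with
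$z=(g_1(m_1),g_2(m_2))$. Let $Z$ be the image of the feasible set and $\Omega$
its interior, which is simply connected. Put $y=-(a_1,a_2)$. Then
$2$-monotonicity reads
\begin{equation}\label{eq:two}
(z-z')\cdot\big(y(t)-y(t')\big)\ge0
\qquad\text{for all }(z,t),(z',t')\in\Gamma .
\end{equation}
Let $\theta(z)=\max\supp\hat\mu(z)$ and $u=y\circ\theta$.

\begin{lemma}\label{lem:loop}
$\int u(\gamma(\tau))\cdot\gamma'(\tau)\,d\tau=0$ for every closed Lipschitz
curve $\gamma$ in $\Omega$.
\end{lemma}

\begin{proof}
By (\ref{eq:two}), $\theta$ is non-decreasing in the directions $(1,0)$ and
$(1,1)$. It is therefore measurable and locally of bounded variation on
$\Omega$. We use Vol'pert's chain rule (Ambrosio, Fusco and Pallara 2000,
Theorem 3.96). For a bounded real function $\theta$ of locally bounded
variation and a continuously differentiable $y$, it implies that the
distributional derivative of $y\circ\theta$ is $\xi\otimes D\theta$ for a
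bounded Borel vector field $\xi$. Write $D\theta=\nu\,|D\theta|$ with
$|\nu|=1$, so that
\[
Du=\xi\otimes\nu\;|D\theta| .
\]
By (\ref{eq:two}), $e\cdot u$ is non-decreasing in the direction $e$, for every
vector $e$. Hence, $|D\theta|$-almost everywhere,
$(\xi\cdot e)(\nu\cdot e)\ge0$ for all rational $e$. This forces $\xi$ to be a
multiple of $\nu$, so $Du$ is symmetric. Since $\Omega$ is simply connected,
$u=\nabla\psi$ almost everywhere for a locally Lipschitz function $\psi$.

Fix any $z\in\Omega$. Integrating along almost every ray from $z$ and using
(\ref{eq:two}) gives
\[
\psi(z')-\psi(z)\ge u(z)\cdot(z'-z)
\]
for almost every $z'$ near $z$. By continuity it holds for all $z'$ near $z$.
Taking difference quotients from both sides, we obtain
$(\psi\circ\gamma)'=u(\gamma)\cdot\gamma'$ wherever both $\gamma$ and
$\psi\circ\gamma$ are differentiable. Now integrate.
\end{proof}

Call a vector of the form $y(s)-y(t)$ a \emph{chord}.

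\begin{lemma}\label{lem:path}
Under either hypothesis of the theorem, any two points of $Z$ are joined by a
Lipschitz curve $\gamma$ in $Z$ such that $n\cdot\gamma$ is monotone for every
chord $n$.
\end{lemma}

\begin{proof}
If the feasible set is $[0,M]^2$, then $Z$ is a rectangle and we take the
segment. So let the feasible set be $\mathcal C$ and assume that there is no
valley.

Let $n\ne0$ be a chord, and let $z,z''\in Z$ satisfy $n\cdot z=n\cdot z''$. We
show that the segment between them lies in $Z$. By Cauchy's mean value theorem,
$n$ is parallel to some $y'(t)$, so we may take $n=y'(t)$. Vertical segments
with ends in $Z$ lie in $Z$, so let $z_1<z_1''$. Suppose that a point $z'$ of
the segment is not in $Z$. Consider the three points of the budget line with
first coordinates $z_1$, $z_1'$ and $z_1''$. The outer two lie weakly above $z$
and $z''$, and the middle one lies strictly below $z'$. Also $n_2>0$, because
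the segment is not vertical. The three points form a valley at $t$, a
contradiction.

Any two points of the compact set $Z$ are joined in $Z$ by two segments through
the origin. So there is a shortest curve $\gamma$ between them. If
$n\cdot\gamma$ takes the same value at two times, the previous paragraph shows
that $\gamma$ is straight between those times. The level sets of the continuous
function $n\cdot\gamma$ are thus intervals, and it is monotone.
\end{proof}

Take points $(z^i,t^i)\in\Gamma$ for $i=1,\dots,k$, with $z^{k+1}=z^1$. Let
$\gamma_i:[0,1]\to Z$ run from $z^i$ to $z^{i+1}$ as in Lemma \ref{lem:path}.
For small $\delta>0$, choose $\delta'\in(0,\delta]$ so that the curves
$\gamma_i^\delta=(1-\delta)\gamma_i+\delta'(1,1)$ lie in $\Omega$.

Fix $\tau\in(0,1)$ at which $\gamma_i$ is differentiable. Let $n$ be a limit
point of $u(\gamma_i^\delta(\tau))-y(t^i)$ as $\delta\to0$. Then $n$ is a
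chord, and (\ref{eq:two}) gives $n\cdot\gamma_i(\tau)\ge n\cdot\gamma_i(0)$.
The monotone function $n\cdot\gamma_i$ is thus non-decreasing on $[0,\tau]$,
and $n\cdot\gamma_i'(\tau)\ge0$. Fatou's lemma yields
\[
\liminf_{\delta\to0}\int_0^1u(\gamma_i^\delta)\cdot\gamma_i'\,d\tau
\ \ge\ y(t^i)\cdot(z^{i+1}-z^i).
\]
For each $\delta$, the integrals sum to zero by Lemma \ref{lem:loop}. Hence
$\sum_i y(t^i)\cdot(z^{i+1}-z^i)\le0$. This is (\ref{eq:cycle}) for the cycle
taken in reverse order, and the cycle was arbitrary. \qed

\section*{Proof of Theorem \ref{thm:lower}}

We first construct the economies, strategies and beliefs. Two lemmas then
verify their properties.

\paragraph{The infeasible portfolio.}
By Sard's theorem, we can choose a level $\ell$ and points $0<x_-<x_+<M$ with
the following properties. The function $x\mapsto\beta_{t_0}(x,M-x)$ equals
$\ell$ at $x_\pm$, has nonzero derivative there, and is less than $\ell$ between
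them. For $x\in[x_-,x_+]$ we have
\[
\beta_{t_0}(x,M-x)\le\ell\le\beta_{t_0}(x_+,M-x).
\]
So there is a unique $m_1\in[x,x_+]$ with $\beta_{t_0}(m_1,M-x)=\ell$. These
points form an arc whose ends are on the budget line and whose other points are
infeasible. By (\ref{eq:nondeg}), $C_{tt}(\cdot,t_0)$ is strictly monotone along
the arc. Fix a point $m^*$ of the arc other than its ends, and put
\[
U^0(t)=-C(m^*,t),\qquad D(m,t)=U^0(t)+C(m,t).
\]
At the two ends, $D_t(\cdot,t_0)$ vanishes and $D_{tt}(\cdot,t_0)$ has opposite
signs.

Label the budget line by $x=m_1$ or by $x=M-m_1$, so that the end $p$ with
$D_{tt}>0$ lies to the right of the other end $q$. We write $C(x,t)$ and
$D(x,t)$ for the restrictions to the budget line. Then
$D_{xt}(p,t_0)<0<D_{xt}(q,t_0)$, and $D_t(x,t_0)>0$ for $q<x<p$.

By (\ref{eq:nondeg}) and compactness, there is $\eta>0$ such that
$\max\{|D_t|,|D_{tt}|\}\ge2\eta$ on $\mathcal C\times\{t_0\}$. Choose small
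disjoint closed intervals $P$ and $Q$ around $p$ and $q$. Then choose
$I=[t_0,t_0+\delta]\subset T$, with $\delta\le1$ so small that the following
hold.
\begin{enumerate}
\item[(L1)] For each $m\in\mathcal C$, one of the four inequalities
$D_t\ge\eta$, $D_t\le-\eta$, $D_{tt}\ge\eta$, $D_{tt}\le-\eta$ holds throughout
$I$. We call $m$ \emph{concave} if the last one does.
\item[(L2)] On $P\times I$, $D_{tt}\ge\eta$ and $D_{xt}<0$. Also
$D_t(\max P,t)<-\eta\delta/2$ on $I$.
\item[(L3)] On $Q\times I$, $D_{tt}\le-\eta$, $D_{xt}>0$ and $|D_t|\le\eta/2$.
\item[(L4)] $D_t(x,t)>0$ for $\max Q\le x<p$ and $t\in I$.
\end{enumerate}
For (L4), use $D_{tt}>0$ when $x\in P$, and use compactness otherwise.

The function $D_t(\cdot,t_0)$ has opposite signs at the ends of $Q$. We can
therefore fix $t_1$ in the interior of $I$ and $q_1$ in the interior of $Q$ with
$D(q_1,t_1)=D(q_1,t_0)$. Strict concavity gives $D_t(q_1,t_1)<0$.

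\paragraph{The first branch and the economies.}
A \emph{perturbation} is a twice continuously differentiable function $\rho$ on
$I$ with
\[
\rho(t_0)=\rho'(t_0)=0,\qquad\rho'\ge0,\qquad|\rho''|\le\eta/2 .
\]
It satisfies $\rho'\le\eta\delta/2\le\eta/2$. The zero function is a
perturbation. By (L2), the equation
\begin{equation}\label{eq:branch}
D_t(x,t)+\rho'(t)=0
\end{equation}
has a unique solution $x^\rho(t)\in P$, and $x^\rho(t_0)=p$. Let $B$ be a bound
for $|C_{xx}|$, $|C_{xt}|$ and $|C_{m_1m_1}|$. Implicit differentiation gives
$(x^\rho)'\ge\eta/(2B)$. Define
\begin{align*}
\phi(x)&=C_x(p,t_0)(x-p)-\Lambda_-\min\{x-p,0\}^2-\Lambda_+\max\{x-p,0\}^2,\\
S(x,t)&=\phi(x)-C(x,t).
\end{align*}
We require that $S(q_1,t_1)=S(x^0(t_1),t_1)$. This makes $\Lambda_+$ an
increasing affine function of $\Lambda_-$. Take both larger than $B+B^2/\eta$,
and large enough for (S2) below. Then:
\begin{enumerate}
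\item[(S1)] $S$ is strictly concave in $x$, and $p$ maximizes $S(\cdot,t_0)$.
\item[(S2)] $S_x(x,t)>0$ for $x\le\max Q$ and $t\in I$.
\item[(S3)] $S_x(x^\rho(t),t)<0$ for every perturbation $\rho$ and every
$t>t_0$.
\end{enumerate}
Property (S3) holds because, at $x=x^\rho(t)$,
\[
|C_x(x,t)-C_x(p,t_0)|\le B(x-p)+B(t-t_0)\le(B+2B^2/\eta)(x-p).
\]

Put $v^\rho(t)=U^0(t)+\rho(t)-S(x^\rho(t),t)$. By (\ref{eq:branch}) its
derivative is $-S_x(x^\rho(t),t)\,(x^\rho)'(t)$, which is positive for $t>t_0$.
Fix $\alpha>\max|\phi'|+\max|C_{m_1}|$ and define
\[
F^\rho(m,t)=v^\rho(t)+\phi(x)+\alpha(m_1+m_2-M),
\]
where $x$ is $m_1$ or $M-m_1$ according to our labeling.

\paragraph{The second branch.}
By (S2) and the implicit function theorem, for $J$ near $t_1$ there is
$q_J\in Q$ with
\[
v^0(J)+S(q_J,J)=U^0(J).
\]
It is continuously differentiable in $J$ and equals $q_1$ at $J=t_1$. For
$t\ge J$, let $x_J(t)$ solve
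\[
x_J'(t)=-\frac{(v^0)'(t)}{S_x(x_J(t),t)},\qquad x_J(J)=q_J .
\]
It is strictly decreasing. Choose $t_2\in I$ slightly above $t_1$, and $d>0$,
such that $x_J(t)\in Q$ and $D_t(x_J(t),t)\le-d$ whenever
$t_1\le J\le t\le t_2$. In all our economies, $G$ is uniform on $[t_0,t_2]$.
The economy of the theorem is $(G,F^0)$.

For $J\in[t_1,t_2)$, let $U_J=U^0$ on $[t_0,J]$ and
$U_J(t)=v^0(t)+S(x_J(t),t)$ on $[J,t_2]$. For $t>J$,
\begin{equation}\label{eq:slope}
(U_J-U^0)'(t)=-D_t(x_J(t),t)\in[d,\eta/2].
\end{equation}
By (L3) this derivative increases in $t$. Thus $U_J-U^0$ is convex and
non-decreasing on $[t_0,t_2]$. Finally, define
\[
\varepsilon(J)=D(q_J,t_0)-D(q_J,J).
\]
We have $\varepsilon(t_1)=0$ and $dq_J/dJ=[D_t-(v^0)']/S_x<0$. Hence
\[
\varepsilon'(J)=\big[D_x(q_J,t_0)-D_x(q_J,J)\big]\frac{dq_J}{dJ}-D_t(q_J,J)>0 .
\]
It follows that $0\le\varepsilon(J)\le K(J-t_1)$ for some constant $K$.

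\paragraph{Strategies and beliefs.}
Fix $J$. Call a perturbation \emph{calibrated} if $\rho(t)=\varepsilon(J)$ for
all $t\ge J$. Let $\rho$ be either zero or calibrated. In both cases
$x^\rho=x^0$ and $v^\rho=v^0+\rho$ on $[J,t_2]$.

We define a profile $\mathcal E(J,\rho)$ for the economy $(G,F^\rho)$. Type
$t<J$ chooses the point $x^\rho(t)$ of the budget line, and type $t\ge J$
chooses $x_J(t)$. If each type is paid her value, her utility is $U=U_J+\rho$.
The corresponding reservation wage is
\[
R(m,\cdot)=D(m,\cdot)+(U_J-U^0)+\rho .
\]
The one-sided slopes of $(U_J-U^0)+\rho$ lie in $[0,\eta/2]$. The belief at $m$
is concentrated on a type $\theta^\rho(m)$, defined in two cases.

If $m$ is not concave, then $R(m,\cdot)$ is strictly increasing, strictly
decreasing or strictly convex, according to the inequality that holds in (L1).
Let $\theta^\rho(m)$ be its unique minimizer.

If $m$ is concave, then $R(m,\cdot)$ is strictly concave on $[t_0,J]$, so its
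minimizers lie in $\{t_0\}\cup[J,t_2]$. Let $\theta^\rho(m)$ be the largest
minimizer over that set of
\begin{equation}\label{eq:modified}
U_J(t)+C(m,t)+\varepsilon(J)\mathbf 1\{t\ge J\}.
\end{equation}
This type does not depend on $\rho$.

If $\rho$ is calibrated, (\ref{eq:modified}) equals $R(m,t)$ on
$\{t_0\}\cup[J,t_2]$. Then $\theta^\rho(m)\in A(m)$ for every $m$. If $\rho=0$,
this can fail only when $m$ is concave and $\theta^0(m)=t_0$, and in that case
\begin{equation}\label{eq:error}
W(m)\ge R(m,t_0)-\varepsilon(J).
\end{equation}

\begin{lemma}\label{lem:agree}
Suppose that
\begin{equation}\label{eq:small}
\varepsilon(J)\le\frac{\eta\,(t_1-t_0)^2}{4\pi(k+1)} .
\end{equation}
Then for any $k$ portfolios there is a calibrated $\rho$ such that
$\theta^\rho=\theta^0$ at each of them.
\end{lemma}

\begin{proof}
The types that $\theta^0$ assigns to these portfolios cut $[t_0,J]$ into at
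most $k+1$ intervals $[r_i,r_i+l_i]$. On the $i$th interval put
\[
\rho'(t)=b\,l_i\sin^2\!\big(\pi(t-r_i)/l_i\big),\qquad
b=\frac{2\varepsilon(J)}{\sum_j l_j^2}.
\]
Put $\rho'=0$ above $J$, and $\rho(t_0)=0$. Then $\rho(J)=\varepsilon(J)$.
Since $\sum_j l_j^2\ge(t_1-t_0)^2/(k+1)$, we have
$|\rho''|\le\pi b\le\eta/2$. Thus $\rho$ is a calibrated perturbation.

At a concave portfolio the belief does not depend on $\rho$. The same is true
where $D_t\ge\eta$ or $D_t\le-\eta$. At any other one of the $k$ portfolios,
$R(m,\cdot)$ is strictly convex both with and without $\rho$. Its one-sided
derivatives at $\theta^0(m)$ are unchanged, because $\rho'$ vanishes there. So
its minimizer is unchanged.
\end{proof}

The concave points of the budget line form a compact set that does not contain
$p$. By (S1), $S(p,t_0)-S(x,t_0)$ has a positive minimum $\omega$ on this set.

\begin{lemma}\label{lem:eq}
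Suppose that $\varepsilon(J)\le\omega$ and that (\ref{eq:small}) holds for some
$k\ge2$. If $\rho$ is zero or calibrated, then $\mathcal E(J,\rho)$ is a
separating equilibrium of $(G,F^\rho)$. If $\rho$ is calibrated, it satisfies
D1.
\end{lemma}

\begin{proof}
We have already shown that calibrated beliefs lie in $A(m)$. It remains to
check consistency and optimality.

\textbf{1. Portfolios on the path.} For $t<J$, the function
$R(x^\rho(t),\cdot)$ is strictly convex, and its derivative vanishes at $t$ by
(\ref{eq:branch}).

Now let $t\ge J$ and $x=x_J(t)$. The derivative of $R(x,\cdot)$ at $r>J$ is
$D_t(x,r)-D_t(x_J(r),r)$, which has the sign of $r-t$ by (L3). So $t$ is its
unique minimizer on $[J,t_2]$. By (L3), for points of $Q$,
\begin{equation}\label{eq:qJ}
D(x,J)+\varepsilon(J)\le D(x,t_0)\quad\Longleftrightarrow\quad x\le q_J .
\end{equation}
Since $x_J(t)\le q_J$, type $t$ is the largest minimizer of
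(\ref{eq:modified}), and it also minimizes $R(x,\cdot)$.

In both cases the belief at the choice of type $t$ is $t$, and the wage there
equals $W$.

\textbf{2. Other points of the budget line.} Let $t=\theta^\rho(x)$. Suppose
first that $t=t_0$. The wage is
\[
v^\rho(t_0)+\phi(x)=R(x,t_0)-\big[S(p,t_0)-S(x,t_0)\big].
\]
If $t_0\in A(x)$, it is at most $W(x)$ by (S1). Otherwise $x$ is concave, and
the wage is at most $R(x,t_0)-\omega\le W(x)$ by (\ref{eq:error}).

Suppose next that $t>t_0$. Then $t\in A(x)$, so we have to show that
\begin{equation}\label{eq:goal}
v^\rho(t)+S(x,t)\le U(t).
\end{equation}
The left derivative of $R(x,\cdot)$ at $t$ is non-positive. Hence
$D_t(x,t)+\rho'(t)\le0$, and (L4) excludes $\max Q\le x<p$. Three cases remain.

(i) Let $x\ge p$. By (L2) and (\ref{eq:branch}), $x\ge x^\rho(t)$. By (S1) and
(S3), the left side of (\ref{eq:goal}) is at most
$v^\rho(t)+S(x^\rho(t),t)=U^0(t)+\rho(t)\le U(t)$.

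(ii) Let $x\in Q$. Then $x$ is concave, so $t\ge J$. If $t>J$, the left
derivative is $D_t(x,t)-D_t(x_J(t),t)$, so $x\le x_J(t)$ by (L3). If $t=J$, the
same inequality follows from (\ref{eq:modified}) and (\ref{eq:qJ}). Now (S2)
gives (\ref{eq:goal}).

(iii) Let $x<\min Q$. If $t\ge J$, then $x\le x_J(t)$ and (S2) again gives
(\ref{eq:goal}). If $t<J$, the left side of (\ref{eq:goal}) is at most
$v^\rho(J)+S(q_J,t)$. This is the utility of type $t$ from imitating type $J$,
which is at most $U(t)$ by step 1.

\textbf{3. Slack portfolios.} Let $m$ be slack and $m'=(M-m_2,m_2)$. By
Assumption 2, $C(m',\cdot)-C(m,\cdot)$ is strictly decreasing, so no element of
$A(m)$ exceeds an element of $A(m')$. For calibrated $\rho$ this gives
$\theta^\rho(m)\le\theta^\rho(m')$. Lemma \ref{lem:agree} gives the same
inequality for $\rho=0$. By the choice of $\alpha$, every type then prefers
$m'$ to $m$. By steps 1 and 2, no type gains from choosing $m'$.
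\end{proof}

\paragraph{Completion of the proof.}
For $J=t_1$ the zero perturbation is calibrated. So $\mathcal E(t_1,0)$ is a
separating D1 equilibrium of $(G,F^0)$. Its utility is $U^*=U_{t_1}$.

Recall that $\varepsilon(J)\le K(J-t_1)$. There is therefore
$\zeta\in(0,t_2-t_1]$ such that $\varepsilon(J)\le\omega$ and (\ref{eq:small})
hold whenever $k\ge2$ and
\[
\frac{\zeta}{2k}\le J-t_1\le\frac{\zeta}{k}.
\]
Fix $k$. By Lemma \ref{lem:eq}, each such $J$ gives a separating equilibrium
$\mathcal E(J,0)$ of $(G,F^0)$. Different values of $J$ give different
strategies.

By Lemmas \ref{lem:agree} and \ref{lem:eq}, any $k$ points in the graph of its
belief also lie in the graph of a D1 equilibrium $\mathcal E(J,\rho)$. No sound
test can forbid them. This proves (a).

Let $H=U^*-U_J$. Proposition \ref{prop:cycle}(b) gives $H\ge0$, and
(\ref{eq:slope}) gives $H(J)\ge d(J-t_1)$. A D1 equilibrium with the strategy
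of $\mathcal E(J,0)$ would have utility $U_J$. Proposition \ref{prop:cycle}(b)
would then give $U_J\ge U^*$, contrary to $H(J)>0$. This proves (b).

On $[J,t_2]$ we have $H(t)=S(x_{t_1}(t),t)-S(x_J(t),t)$. Together with
(\ref{eq:slope}), this gives
\[
|H'|\le B\,|x_{t_1}-x_J|\le B'H,\qquad B'=\frac{B}{\min_{Q\times I}S_x}.
\]
Hence $H\ge e^{-B'}d\zeta/(2k)$ on $[J,t_2]$. This interval contains
$[(t_1+t_2)/2,\,t_2]$, whose probability is positive and independent of $k$.
This proves (c). \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Alberti, G. and L. Ambrosio (1999), ``A geometrical approach to monotone
functions in $\mathbb R^n$,'' \emph{Mathematische Zeitschrift} 230, 259--316.

Ambrosio, L., N. Fusco and D. Pallara (2000), \emph{Functions of Bounded
Variation and Free Discontinuity Problems}, Oxford University Press.

Archer, A. and R. Kleinberg (2014), ``Truthful germs are contagious: A
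local-to-global characterization of truthfulness,'' \emph{Games and Economic
Behavior} 86, 340--366.

Ashlagi, I., M. Braverman, A. Hassidim and D. Monderer (2010), ``Monotonicity
and implementability,'' \emph{Econometrica} 78, 1749--1772.

Asplund, E. (1970), ``A monotone convergence theorem for sequences of nonlinear
mappings,'' \emph{Proceedings of Symposia in Pure Mathematics} 18, Part 1,
1--9.

Banks, J. and J. Sobel (1987), ``Equilibrium selection in signaling games,''
\emph{Econometrica} 55, 647--661.

Chen, C.-H., J. Ishida and W. Suen (2022), ``Signaling under double-crossing
preferences,'' \emph{Econometrica} 90, 1225--1260.

Cho, I.-K. and D. Kreps (1987), ``Signaling games and stable equilibria,''
\emph{Quarterly Journal of Economics} 102, 179--221.

Cho, I.-K. and J. Sobel (1990), ``Strategic stability and uniqueness in
signaling games,'' \emph{Journal of Economic Theory} 50, 381--413.

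Engers, M. (1987), ``Signalling with many signals,'' \emph{Econometrica} 55,
663--674.

Han, S. and A. Sam (2024), ``Multidimensional signaling with a resource
constraint,'' arXiv:2402.14003.

Han, S., A. Sam and Y. Shin (2024), ``Monotone equilibrium in matching markets
with signaling,'' \emph{Journal of Economic Theory} 216.

Kushnir, A. and L. Lokutsievskiy (2021), ``When is a monotone function
cyclically monotone?'' \emph{Theoretical Economics} 16, 853--879.

Ramey, G. (1996), ``D1 signaling equilibria with multiple signals and a
continuum of types,'' \emph{Journal of Economic Theory} 69, 508--531.

Rochet, J.-C. (1987), ``A necessary and sufficient condition for
rationalizability in a quasi-linear context,'' \emph{Journal of Mathematical
Economics} 16, 191--200.

Saks, M. and L. Yu (2005), ``Weak monotonicity suffices for truthfulness on
convex domains,'' \emph{Proceedings of the 6th ACM Conference on Electronic
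Commerce}, 286--293.

\endgroup

\end{document}
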